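\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\mdp}{\mathcal{M}}
\newcommand{\Round}{\mathsf{Round}}
\newcommand{\Soft}{\mathsf{SoftRMAX}}
\newcommand{\Cover}{\mathsf{ListCover}}
\newcommand{\Plan}{\mathsf{Plan}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal List Replicable Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{List replicability} asks that independent runs of a learning algorithm, sharing neither
data nor randomness, end in one of a few possible outcomes. In reinforcement learning the
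requirement can be placed on the returned policy (the weak form) or on the whole sequence of
executed policies (the strong form). For $S$ states, $A$ actions and horizon $H$, the best
known list sizes with polynomially many episodes are $O(S^2AH^2)$ and $O(S^3AH^3)$
respectively, against a lower bound of $\Omega(SAH)$. We close the first gap with a list of
size $(A-1)SH+1$, which we show is asymptotically optimal including the leading constant. We
close the second up to an arbitrarily small power of the horizon: for every fixed $\gamma>0$,
polynomially many episodes suffice for a list of $O(SAH^{1+\gamma})$ execution traces. Our
algorithms are deterministic, and their dependence on the failure probability is logarithmic
where it was previously polynomial.
\end{abstract}

\section{Introduction}

Training a reinforcement learning (RL) agent twice in one environment can produce very
different behavior \citep{henderson}. This makes results hard to check, and it makes it hard to
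anticipate what an agent will try while it learns. Following \citet{ilps}, recent work has
developed RL algorithms that return the same policy in two runs with high probability
\citep{eaton,karbasi,hopkins}. These guarantees require the runs to share a random seed, and
different seeds may still lead to exponentially many policies.

List replicability \citep{dixon,chase} dispenses with the seed and bounds the number of likely
outcomes. \citet{zhang} brought this notion to episodic RL and showed that lists of polynomial
size are possible, even for the entire sequence of policies that the agent executes. Their
upper bounds exceed their lower bound by factors of $SH$ and $S^2H^2$. This leaves open how
much the need to explore adds to the list.

We show that it adds very little. Our starting point is the replicable R-max algorithm of
\citet{eaton}, which declares a state-action pair known by comparing its visit count to a
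threshold drawn uniformly from a window. A small error in the count is then unlikely to change
the decision. We use the same fact in a different way. The \emph{probability} of being known
under such a threshold is a Lipschitz function of the environment, so every run can estimate
it and no threshold ever has to be drawn. With a separate window for each level, these
probabilities define a single canonical model that all runs can learn to any desired precision.

Table~\ref{tab:results} compares our results with earlier bounds. We obtain
\begin{itemize}
\item a polynomial-time algorithm whose returned policy lies in a list of size $(A-1)SH+1$
(Theorem~\ref{thm:weak}),
\item for every integer $c\ge1$, an algorithm whose entire trace lies in a list of size
$(c+1)SAH^{1+1/c}$ and which uses $S^{O(c)}(AH/\eps)^{O(1)}\log(2/\delta)$ episodes
(Theorem~\ref{thm:strong}), and
\item a lower bound that matches the first result asymptotically and holds at constant
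accuracy and confidence (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & \citet{zhang} & This work\\
\midrule
Weak list size & $O(S^2AH^2)$ & $(A-1)SH+1$\\
Strong list size & $O(S^3AH^3)$ & $O(SAH^{1+\gamma})$ for any fixed $\gamma>0$\\
Dependence of episodes on $\delta$ & $\mathrm{poly}(1/\delta)$ & $\log(1/\delta)$\\
Lower bound & $SA(H-\lceil\log_AS\rceil-3)/3$ & $(1-\delta)(A-1)(S-2)(H-\lceil\log_AS\rceil-1)$\\
\quad valid for & $\eps,\delta=O(1/(SAH))$ & all $\eps,\delta\in(0,1)$\\
\bottomrule
\end{tabular}
\caption{List sizes for accuracy $\eps$ and failure probability $\delta$. All upper bounds use
polynomially many episodes.}
\label{tab:results}
\end{table}

\section{Preliminaries}

\subsection{Reinforcement learning}

We use the setting of \citet{zhang}. A Markov decision process (MDP) $\mdp$ has $S$ states,
actions $\{1,\dots,A\}$, levels $1,\dots,H$ and a fixed initial state $s^\circ$, where
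$S,A,H\ge2$. The rewards $R_h(s,a)\in[0,1]$ are known, and the transition kernel
$P=(P_1,\dots,P_{H-1})$ is unknown. A \emph{policy} assigns an action to each level and state.
In each episode the learner executes a policy from $s^\circ$ and observes the trajectory. A
policy is $\eps$-optimal if its expected total reward is within $\eps$ of the maximum. A
\emph{stochastic policy} assigns distributions over actions. Our algorithms compute with
stochastic policies but never execute them.

A \emph{subkernel} $F$ has nonnegative rows $F_h(\cdot|s,a)$ that sum to at most one, where the
missing mass ends the episode. We write $d_h^{F,\pi}(s)$ for the probability of being in $s$ at
level $h$, and $r_h^F(s)=\max_\pi d_h^{F,\pi}(s)$. This maximum is unchanged if stochastic
policies are allowed. The expected total reward is $J^F(\pi)$, and the optimal Q-function is
$Q^F$. For $t<v$, let $Q_t^{F,v,z}(s,a)$ be the largest probability of being in $z$ at level
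$v$ after playing $a$ in $s$ at level $t$. Two subkernels are \emph{$\beta$-close} on a set of
levels if their corresponding rows at these levels are within $\beta$ in $\ell_1$ distance. We
write $x_+=\max\{x,0\}$, and we break all ties by smallest index.

We need the following standard form of the simulation lemma \citep{kearns}. Appendix~\ref{app}
proves it, along with the other lemmas whose proofs are not in the main text.

\begin{lemma}[Simulation]\label{lem:sim}
Let $\pi$ be a stochastic policy.
\begin{enumerate}
\item If $F,F'$ are $\beta$-close on the levels before $v$, then $d_v^{F,\pi}$, $r_v^F$ and
$Q^{F,v,z}$ are entrywise within $H\beta$ of their counterparts for $F'$. If $F,F'$ are
$\beta$-close on all levels, then $J^F(\pi)$ and $Q^F$ are within $H^2\beta$ of their
counterparts.
\item If $\pi$ only plays actions that maximize $Q^F$ up to an additive $g$, then it is
$Hg$-optimal in $F$. If the same holds for $Q^{F,v,z}$, then
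$d_v^{F,\pi}(z)\ge r_v^F(z)-Hg$.
\end{enumerate}
\end{lemma}

\subsection{Rounding}

Replicable algorithms commonly round their estimates to a grid whose offset comes from the
shared seed. Without a seed, one can use the cube tilings of \citet{vanderwoude}. What matters
for us is that these tilings can be evaluated \emph{online}, because our agent must act on each
rounded value before it can estimate the next.

The procedure $\Round_{N,\alpha}$ receives $x_1,\dots,x_N$ one at a time. Starting from the
offset $o_1=0$, it computes
\[
n_i=\lfloor x_i/\alpha-o_i\rfloor,\qquad y_i=\alpha(n_i+o_i+2),\qquad
o_{i+1}=o_i+\frac{i\,n_i}{N+1},
\]
and it outputs $y_i$ before reading $x_{i+1}$. Each $y_i$ is an integer multiple of
$\alpha/(N+1)$ and lies in $(x_i+\alpha,x_i+2\alpha]$.

\begin{lemma}[List rounding, after \citet{vanderwoude}]\label{lem:round}
Fix $f\in\mathbb{R}^N$ and let $\zeta=\alpha/(2(N+1))$. If $|x_i-f_i|\le\zeta$, then
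$f_i<y_i\le f_i+3\alpha$. As $x$ ranges over all vectors with $\|x-f\|_\infty\le\zeta$, the
output $(y_1,\dots,y_N)$ takes at most $N+1$ values.
\end{lemma}

\section{List replicable reinforcement learning}

The \emph{trace} of a run is the sequence of policies executed in its episodes, followed by the
policy it returns.

\begin{definition}[List replicability, \citet{zhang}]
An algorithm is \emph{weakly $(k,\eps,\delta)$-list replicable} if for every MDP $\mdp$ there
is a list of at most $k$ policies such that, with probability at least $1-\delta$, the returned
policy is $\eps$-optimal and belongs to the list. It is \emph{strongly $(k,\eps,\delta)$-list
replicable} if for every $\mdp$ there is a list of at most $k$ traces such that, with
probability at least $1-\delta$, the returned policy is $\eps$-optimal and the trace belongs to
the list.
\end{definition}

Lemma~\ref{lem:round} suggests a plan: find a short vector $f(\mdp)$ that every run can
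estimate, and let its rounding determine all decisions. Two difficulties stand in the way.

First, transitions out of rarely visited states cannot be estimated, so $f(\mdp)$ must ignore
them. A random cutoff on reachability does this, but it has up to $SH+1$ outcomes. Each outcome
gives a different model with its own list of policies, and the list sizes multiply. We need one
model that is common to all runs.

Second, the strong form constrains exploration itself. The natural way to explore level $h$ is
to compute a policy for each of its $S$ states. Over all levels this gives $SH$ planning
problems, each with about $SAH$ values to round. We need a much shorter description of the
exploration.

\section{Algorithms}

\subsection{R-max with an averaged threshold}

For $\theta>0$, we define known sets level by level. Let $K_1^\theta=\{s^\circ\}$, and for
$h\ge2$ let
\[
K_h^\theta=\Bigl\{z:\ \max_\pi\ \Pr{}^{P,\pi}\bigl[s_t\in K_t^\theta\text{ for all }t<h,\
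s_h=z\bigr]\ge\theta\Bigr\}.
\]
By induction on $h$, these sets shrink as $\theta$ grows. Fix $\tau=\eps/(4SH^3)$. We give level
$h$ the window $[h\tau,(h+1)\tau]$ and define, for $h<H$,
\begin{equation}\label{eq:soft}
w_h(s)=\Pr_{\theta\sim\mathcal{U}[h\tau,(h+1)\tau]}\bigl[s\in K_h^\theta\bigr],\qquad
\Pb_h(\cdot|s,a)=w_h(s)P_h(\cdot|s,a),\qquad G_h=K_h^{h\tau}.
\end{equation}
We call $\Pb$ the \emph{canonical model}. It depends only on $\mdp$ and $\eps$, and its rows at
level $h$ vanish outside $G_h$.

The windows increase with the level so that any state with positive weight can be reached
through states with full weight. Consequently, the weights do not decay along the paths that we
need for exploration.

\begin{lemma}[Canonical model]\label{lem:canon}
Every $z\in G_h$ satisfies $r_h^{\Pb}(z)\ge\tau$. Every policy that is $(3\eps/4)$-optimal in
$\Pb$ is $\eps$-optimal in $P$.
\end{lemma}

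\begin{proof}
The first statement is trivial for $h=1$. For $t<h$, every threshold in the window of level $t$
is at most $h\tau$, so $w_t=1$ on $K_t^{h\tau}$. The policy witnessing $z\in K_h^{h\tau}$
therefore reaches $z$ with probability at least $h\tau$ in $\Pb$ as well.

Likewise, $w_t=1$ on $K_t^{H\tau}$ for all $t<H$. Episodes in $P$ and $\Pb$ can thus be coupled
to agree until they leave these sets. Under any policy, the first exit occurs at a given level
and state with probability less than $H\tau$. There are at most $SH$ such pairs and the total
reward is at most $H$, so $J^P(\pi)-J^{\Pb}(\pi)\le SH^3\tau=\eps/4$. Since $\Pb\le P$
entrywise, we also have $J^{\Pb}(\pi)\le J^P(\pi)$. The second statement follows.
\end{proof}

Algorithm~\ref{alg:soft} learns $\Pb$ one level at a time. A list $\Psi$ of policies is a
\emph{$\kappa$-cover} of level $h$ if
\[
\frac{1}{|\Psi|}\sum_{\pi\in\Psi}d_h^{P,\pi}(z)\ge\kappa\qquad\text{for all }z\in G_h.
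\]
The algorithm obtains such lists from a \emph{cover rule}, which sees the estimates
$F_1,\dots,F_{h-1}$ computed so far. The rule is \emph{$(\beta,\kappa)$-valid} if it returns a
$\kappa$-cover of level $h$ whenever these estimates are $\beta$-close to $\Pb$.

\begin{algorithm}[t]
\caption{R-max with an averaged threshold ($\Soft$)\\
Parameters: accuracy $\eps$, failure probability $\delta$, precision $\beta\le1$, coverage $\kappa$\\
Input: episodic access to $\mdp$, a cover rule\\
Output: an estimate $F$ of the canonical model}
\label{alg:soft}
\begin{algorithmic}
\State $\eta\gets\beta\tau/(2H)$ and $m\gets\lceil8(S+\ln(2SAH/\delta))/(\kappa\eta^2)\rceil$
\For{$h=1,\dots,H-1$}
\State Obtain $\Psi_h$ from the cover rule
\For{each $\pi\in\Psi_h$ and each action $a$, in order}
\State For $\lceil m/|\Psi_h|\rceil$ episodes, follow $\pi$ before level $h$ and play $a$ from
level $h$ on
\EndFor
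\State Let $\Ph_h$ be the empirical level-$h$ kernel of these episodes (uniform on unvisited
pairs)
\State Compute $\widehat w_h$ as in \eqref{eq:soft}, with $\Ph_1,\dots,\Ph_{h-1}$ in place of $P$
\State $F_h(\cdot|s,a)\gets\widehat w_h(s)\Ph_h(\cdot|s,a)$ for all $(s,a)$
\EndFor
\State\Return $F$
\end{algorithmic}
\end{algorithm}

The weights $\widehat w_h$ can be computed in polynomial time. As $\theta$ increases, the known
sets change at most $SH$ times. The next change occurs when $\theta$ passes the smallest of the
maxima that define their current members, and these maxima are given by dynamic programming.

\begin{lemma}[Convergence]\label{lem:conv}
If the cover rule is $(\beta,\kappa)$-valid, then with probability at least $1-\delta$ the
output of Algorithm~\ref{alg:soft} is $\beta$-close to $\Pb$ on all levels. The algorithm uses
at most $AH(m+\max_h|\Psi_h|)$ episodes.
\end{lemma}

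\begin{proof}
The episode count is immediate. Let $E_h$ be the event that
$\|\Ph_t(\cdot|s,a)-P_t(\cdot|s,a)\|_1\le\eta$ for all $t\le h$, $s\in G_t$ and $a$. We first
prove a deterministic statement.

\begin{claim}\label{claim}
On $E_h$, the estimate $F$ is $\beta$-close to $\Pb$ at level $h$.
\end{claim}

Let $\Delta=H\eta\le\tau/2$, fix $\theta\in[h\tau,(h+1)\tau]$, and let $\widehat K^\theta$ denote
the known sets of $\Ph$. We show by induction on $t\le h$ that
\begin{equation}\label{eq:sandwich}
K_t^{\theta+\Delta}\subseteq\widehat K_t^\theta\subseteq K_t^{\theta-\Delta}.
\end{equation}
For $t=1$, all three sets equal $\{s^\circ\}$. Suppose that \eqref{eq:sandwich} holds at all
levels $u<t$. Since $\theta-\Delta\ge(h-1)\tau\ge u\tau$, we have
$\widehat K_u^\theta\subseteq G_u$. Set the rows of $P$ and $\Ph$ outside the sets
$\widehat K_u^\theta$ to zero. The resulting subkernels are $\eta$-close before level $t$. By
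Lemma~\ref{lem:sim}, the largest probabilities $p(z)$ and $\widehat p(z)$ of reaching $z$ at
level $t$ in these two subkernels differ by at most $\Delta$.

If $z\in K_t^{\theta+\Delta}$, the left inclusion at earlier levels gives
$p(z)\ge\theta+\Delta$. Hence $\widehat p(z)\ge\theta$ and $z\in\widehat K_t^\theta$. If
$z\in\widehat K_t^\theta$, then $p(z)\ge\theta-\Delta$, and the right inclusion at earlier
levels gives $z\in K_t^{\theta-\Delta}$. This proves \eqref{eq:sandwich}.

For a fixed $s$, the set $\{\theta:s\in K_h^\theta\}$ is an initial interval of $(0,\infty)$. By
\eqref{eq:sandwich}, the sets $K_h^\theta$ and $\widehat K_h^\theta$ can disagree about $s$ in a
given direction only for $\theta$ in an interval of length $\Delta$. The window has length
$\tau$, so $|\widehat w_h(s)-w_h(s)|\le\Delta/\tau$. As $w_h$ vanishes outside $G_h$,
\[
\|F_h(\cdot|s,a)-\Pb_h(\cdot|s,a)\|_1\le|\widehat w_h(s)-w_h(s)|
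+w_h(s)\|\Ph_h(\cdot|s,a)-P_h(\cdot|s,a)\|_1\le\frac{\Delta}{\tau}+\eta\le\beta,
\]
which proves the claim.

Now condition on any history of the first $h-1$ iterations in which $E_{h-1}$ holds. By
Claim~\ref{claim} and validity, $\Psi_h$ is a $\kappa$-cover. Fix $s\in G_h$ and $a$. The number
of level-$h$ visits to $(s,a)$ in iteration $h$ is a sum of independent indicators with mean at
least $m\kappa$. It is therefore at least $m\kappa/2$, except with probability
$e^{-m\kappa/8}$. Given $j$ visits, the successors are i.i.d., and Hoeffding's inequality applied
to each subset of states bounds the probability of an $\ell_1$ error above $\eta$ by
$2^Se^{-j\eta^2/2}$. For our choice of $m$, both failure probabilities are at most
$\delta/(2SAH)$. Thus $\Pr[E_{h-1}\setminus E_h]\le\delta/H$, and summing over $h$ completes the
proof.
\end{proof}

Errors do not accumulate across levels in this argument. The estimates of earlier levels only
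have to be good enough to produce a cover, after which fresh samples deliver any precision we
ask for.

\subsection{Weak list replicability}

To obtain a policy from $F$, we use the following step, which we call $\Plan$. In a fixed order,
it feeds the $(A-1)SH$ numbers
\begin{equation}\label{eq:adv}
Q_h^F(s,a)-Q_h^F(s,1),\qquad a\ge2,
\end{equation}
to $\Round_{N,\alpha}$. The outputs are the scores of the actions $a\ge2$, and action $1$ has
score zero. The returned policy plays the action with the highest score.

\begin{lemma}[Planning]\label{lem:plan}
Suppose that $F$ is $\beta$-close to $\Pb$, that $\alpha\le\eps/(4H)$ and that
$\beta\le\alpha/(4H^2(N+1))$. Then each number in \eqref{eq:adv} is within $\alpha/(2(N+1))$ of
its counterpart for $\Pb$, and $\Plan$ returns an $\eps$-optimal policy.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sim}, the error in \eqref{eq:adv} is at most $2H^2\beta$. By
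Lemma~\ref{lem:round}, each score exceeds $Q_h^{\Pb}(s,a)-Q_h^{\Pb}(s,1)$ by an amount in
$[0,3\alpha]$. The chosen action thus maximizes $Q^{\Pb}$ up to $3\alpha$. The policy is
$3H\alpha$-optimal in $\Pb$, and Lemma~\ref{lem:canon} applies.
\end{proof}

\begin{theorem}\label{thm:weak}
For all $\eps,\delta\in(0,1)$, there is a deterministic, weakly $(k,\eps,\delta)$-list
replicable algorithm with
\[
k=(A-1)SH+1.
\]
It uses $(SAH/\eps)^{O(1)}\log(2/\delta)$ episodes and arithmetic operations.
\end{theorem}

\begin{proof}
Let $N=(A-1)SH$, $\alpha=\eps/(4H)$, $\kappa=\tau/(2S)$ and
$\beta=\min\{\tau/(4H),\alpha/(4H^2(N+1))\}$. Let $\Psi_h$ contain, for each state $z$, a policy
that maximizes $d_h^{F,\pi}(z)$. Suppose that $F$ is $\beta$-close to $\Pb$ before level $h$,
and let $z\in G_h$. By Lemmas~\ref{lem:sim} and~\ref{lem:canon}, the policy for $z$ reaches it
with probability at least $\tau-2H\beta\ge\tau/2$ in $\Pb$, and hence in $P$. The rule is
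therefore $(\beta,\kappa)$-valid.

Run Algorithm~\ref{alg:soft} and then $\Plan$. On the event of Lemma~\ref{lem:conv},
Lemma~\ref{lem:plan} shows that the policy is $\eps$-optimal and that the input to $\Round$ is
within $\alpha/(2(N+1))$ of a vector determined by $\mdp$. The policy is a function of the
rounded vector, which takes at most $N+1$ values by Lemma~\ref{lem:round}.
\end{proof}

\subsection{Strong list replicability}

For the strong form, the covers must also be functions of rounded values. Rounding the whole
canonical model already improves on the known bound by a factor of $SH^2$.

\begin{observation}\label{obs}
There is a deterministic, strongly $(S^2AH,\eps,\delta)$-list replicable algorithm that uses
$(SAH/\eps)^{O(1)}\log(2/\delta)$ episodes and arithmetic operations.
\end{observation}

The proof is in Appendix~\ref{app:obs}. To remove the extra factor of $S$, we round a
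description of the exploration and leave the model unrounded. There are three steps. We merge
the $S$ policies for a level into one stochastic policy, which takes $SA$ numbers per level. We
let different levels share most of these numbers. Finally, we convert stochastic policies into
deterministic ones without consulting the model.

\paragraph{Merging the policies for one level.}
Fix $\alpha\in(0,1)$. For a subkernel $F$, a level $v$ and a state $z$, define on the levels
$t<v$
\begin{align*}
\pi_t^{F,v,z}(a|s)&\propto\Bigl(Q_t^{F,v,z}(s,a)-\max_{a'}Q_t^{F,v,z}(s,a')+\alpha\Bigr)_+,\\
X_t^{F,v}(s,a)&=\frac1S\sum_zd_t^{F,\pi^{F,v,z}}(s)\,\pi_t^{F,v,z}(a|s).
\end{align*}
Thus $X^{F,v}$ is the occupancy measure of an agent that picks a uniformly random target at
level $v$ and heads for it almost optimally. It depends only on $F_1,\dots,F_{v-1}$.

\begin{lemma}[Stability]\label{lem:lip}
If $F,F'$ are $\beta$-close before level $v$, then $X^{F,v}$ and $X^{F',v}$ differ by at most
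$5AH^2\beta/\alpha$ in every entry.
\end{lemma}

\paragraph{Sharing prefixes.}
Let $b=\lceil H^{1/c}\rceil$. For $1\le v<H$, the number $v-1$ has at most $c$ digits in base
$b$. Let $j(v)\le c$ be the number of its nonzero digits. For $v\ge2$, define the
\emph{parent} $p(v)<v$ by letting $p(v)-1$ be $v-1$ with its lowest nonzero digit set to zero.
Then $j(p(v))=j(v)-1$.

To explore level $v$, we reuse the exploration policy of level $p(v)$ and follow $X^{F,v}$ only
from level $p(v)$ on. There are at most $H/b^i$ levels $v$ for which the lowest nonzero digit of
$v-1$ is in position $i\in\{0,\dots,c-1\}$. Each of them has $v-p(v)\le(b-1)b^i$, so
\begin{equation}\label{eq:length}
\Lambda:=\sum_{v=2}^{H-1}\bigl(v-p(v)\bigr)\le c(b-1)H\le cH^{1+1/c}.
\end{equation}

\paragraph{Deterministic policies.}
For a stochastic policy $\sigma$ and a row $U\in[0,1)^H$, let $\sigma[U]$ be the policy that
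plays, in state $s$ at level $t$, the smallest $a$ with $\sum_{a'\le a}\sigma_t(a'|s)>U_t$. One
table of such rows works for all MDPs simultaneously.

\begin{lemma}[Universal table]\label{lem:table}
Let $\kappa\in(0,1)$, and let $\Sigma_W$ be the set of stochastic policies whose action
distributions are proportional to vectors in $\{1,\dots,W\}^A$. There are rows
$U^1,\dots,U^L$, with $L=O(\kappa^{-2}S^2AH\log(SHW/\kappa))$, such that for every kernel $P$,
every $\sigma\in\Sigma_W$ and all $h,z$,
\[
\frac1L\sum_{i=1}^Ld_h^{P,\sigma[U^i]}(z)\ge d_h^{P,\sigma}(z)-\kappa.
\]
\end{lemma}

Algorithm~\ref{alg:cover} combines the three steps. We use the parameters
\begin{equation}\label{eq:params}
N=SA\Lambda+(A-1)SH,\quad\alpha=\frac{\tau}{16S^{c+1}AH},\quad
\beta=\frac{\alpha^2}{10AH^2(N+1)},\quad\kappa=\frac{\tau}{4S^c},
\end{equation}
and the table for $W=\lceil3(N+1)/\alpha\rceil$. A \emph{single} instance of
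$\Round_{N,\alpha}$ serves all calls to Algorithm~\ref{alg:cover} and the final call to
$\Plan$. The entries of $X^{F,v}$ lie in $[0,1]$, so their roundings are positive multiples of
$\alpha/(N+1)$ that are at most $3$. Hence every $\sigma^v$ is well defined and belongs to
$\Sigma_W$.

\begin{algorithm}[t]
\caption{Cover rule with shared prefixes ($\Cover$)\\
Parameters: as in \eqref{eq:params}, and the table $U^1,\dots,U^L$\\
Input: level $v$, estimates $F_1,\dots,F_{v-1}$, stored policies $\sigma^1,\dots,\sigma^{v-1}$\\
Output: a list of policies $\Psi_v$}
\label{alg:cover}
\begin{algorithmic}
\State Initialize $\sigma^v$ to the uniform stochastic policy
\If{$v\ge2$}
\State $\sigma_t^v\gets\sigma_t^{p(v)}$ for all $t<p(v)$
\For{$t=p(v),\dots,v-1$}
\State Feed the entries $X_t^{F,v}(s,a)$ to $\Round_{N,\alpha}$ in a fixed order, obtaining
$Y_t(s,a)$
\State $\sigma_t^v(a|s)\gets Y_t(s,a)/\sum_{a'}Y_t(s,a')$ for all $(s,a)$
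\EndFor
\EndIf
\State Store $\sigma^v$
\State\Return $(\sigma^v[U^1],\dots,\sigma^v[U^L])$
\end{algorithmic}
\end{algorithm}

The prefix $\sigma^{p(v)}$ was fixed before anything was known about level $v$. It is useful
nonetheless, because it approximately dominates a fixed fraction of \emph{every} distribution
that can be reached at level $p(v)$. The next lemma shows that each reuse costs a factor of $S$.

\begin{lemma}[Coverage]\label{lem:cover}
With the parameters \eqref{eq:params}, Algorithm~\ref{alg:cover} is $(\beta,\kappa)$-valid.
\end{lemma}

\begin{proof}
Suppose that $F$ is $\beta$-close to $\Pb$ before level $h$. For $v\le h$, define the deficit
\[
D_v=\sum_z\Bigl(r_v^{\Pb}(z)-S^{j(v)}d_v^{\Pb,\sigma^v}(z)\Bigr)_+.
\]
We have $D_1=0$. Fix $2\le v\le h$, and write $u=p(v)$ and $X=X^{\Pb,v}$. Since
$5AH^2\beta/\alpha=\alpha/(2(N+1))$, Lemmas~\ref{lem:lip} and~\ref{lem:round} show that the
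values computed in the call for level $v$ satisfy
\begin{equation}\label{eq:Y}
X_t(s,a)<Y_t(s,a)\le X_t(s,a)+3\alpha\qquad\text{for }u\le t<v.
\end{equation}
For $u\le t\le v$, let
\[
x_t(s)=\frac1S\sum_zd_t^{\Pb,\pi^{\Pb,v,z}}(s),\qquad
q_t(s)=S^{j(u)}d_t^{\Pb,\sigma^v}(s),\qquad e_t=\sum_s\bigl(x_t(s)-q_t(s)\bigr)_+.
\]
We have $x_u\le r_u^{\Pb}$, and $\sigma^v$ agrees with $\sigma^u$ before level $u$. Hence
$e_u\le D_u$.

For $u\le t<v$, we have $x_t(s)=\sum_aX_t(s,a)$, and \eqref{eq:Y} gives
$\sigma_t^v(a|s)\ge X_t(s,a)/(x_t(s)+3A\alpha)$. Therefore
\[
\sum_a\bigl(X_t(s,a)-x_t(s)\sigma_t^v(a|s)\bigr)_+
\le\sum_aX_t(s,a)\frac{3A\alpha}{x_t(s)+3A\alpha}\le3A\alpha.
\]
The vectors $x_{t+1}$ and $q_{t+1}$ are the images of $X_t(s,a)$ and $q_t(s)\sigma_t^v(a|s)$
under $\Pb_t$. The rows of $\Pb_t$ are nonnegative and sum to at most one, so
\[
e_{t+1}\le\sum_{s,a}\bigl(X_t(s,a)-q_t(s)\sigma_t^v(a|s)\bigr)_+\le3SA\alpha+e_t.
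\]
It follows that $e_v\le D_u+3SAH\alpha$.

The policy $\pi^{\Pb,v,z}$ only plays actions that maximize $Q^{\Pb,v,z}$ up to $\alpha$. By
Lemma~\ref{lem:sim}, $r_v^{\Pb}(z)\le Sx_v(z)+H\alpha$. Using $j(v)=j(u)+1$, we obtain
\[
D_v\le Se_v+SH\alpha\le S\,(D_u+4SAH\alpha).
\]
Following parents from $h$ leads to level $1$ in $j(h)\le c$ steps, so
\[
D_h\le(S+\dots+S^c)\cdot4SAH\alpha\le8S^{c+1}AH\alpha=\tau/2.
\]
For $z\in G_h$, Lemma~\ref{lem:canon} now yields
$d_h^{P,\sigma^h}(z)\ge d_h^{\Pb,\sigma^h}(z)\ge\tau/(2S^c)=2\kappa$. By Lemma~\ref{lem:table},
$\Psi_h$ is a $\kappa$-cover.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:strong}
For every integer $c\ge1$ and all $\eps,\delta\in(0,1)$, Algorithm~\ref{alg:soft} with the cover
rule of Algorithm~\ref{alg:cover}, followed by $\Plan$, is strongly $(k,\eps,\delta)$-list
replicable with
\[
k\le(c+1)\,SAH^{1+1/c}.
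\]
It is deterministic and uses $S^{O(c)}(AH/\eps)^{O(1)}\log(2/\delta)$ episodes. Given the table,
which depends only on $S,A,H,\eps$ and $c$, the number of arithmetic operations has the same
form.
\end{theorem}

\begin{proof}
Let $f(\mdp)\in\mathbb{R}^N$ consist of the entries $X_t^{\Pb,v}(s,a)$ for $2\le v<H$ and
$p(v)\le t<v$, followed by the numbers \eqref{eq:adv} for $\Pb$. We list them in the order in
which the algorithm feeds their counterparts to $\Round$. This vector does not depend on the
samples or on any earlier output of $\Round$.

By Lemmas~\ref{lem:conv} and~\ref{lem:cover}, $F$ is $\beta$-close to $\Pb$ on all levels with
probability at least $1-\delta$. Suppose this holds. The parameters \eqref{eq:params} satisfy
the hypotheses of Lemma~\ref{lem:plan}, so the returned policy is $\eps$-optimal. By
Lemmas~\ref{lem:plan} and~\ref{lem:lip}, every input to $\Round$ is within $\alpha/(2(N+1))$ of
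the corresponding entry of $f(\mdp)$. By Lemma~\ref{lem:round}, the full output of $\Round$ then
lies in a set of at most $N+1$ vectors that is determined by $\mdp$.

This output determines every $\sigma^v$, and hence every list $\Psi_v$. It also determines the
returned policy. The order of the episodes and their number of repetitions are fixed in advance,
so the output determines the whole trace. By \eqref{eq:length},
$N+1\le cSAH^{1+1/c}+SAH$.

Finally, $1/\beta$, $1/\kappa$ and $L$ are all $S^{O(c)}(AH/\eps)^{O(1)}$, and the episode count
follows from Lemma~\ref{lem:conv}. Apart from processing the episodes, the algorithm solves
polynomially many dynamic programs and writes down $HL$ policies.
\end{proof}

Taking $c=\lceil1/\gamma\rceil$ gives the bound in Table~\ref{tab:results}. Taking
$c=\lceil\log_2H\rceil$ gives a list of size $O(SAH\log H)$ with quasi-polynomially many
episodes.

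\subsection{Limitations}

Theorem~\ref{thm:strong} has the optimal dependence on $S$ and $A$, but it falls short of the
lower bound by a factor of order $cH^{1/c}$. The degree of its sample complexity grows as this
exponent shrinks. We do not know whether polynomially many episodes suffice for a strong list
of size $O(SAH)$.

The table in Lemma~\ref{lem:table} is obtained by the probabilistic method. It can be found by
exhaustive search without any interaction, and a random table works for all MDPs at once with
high probability. However, we do not have a deterministic polynomial-time construction.
Theorem~\ref{thm:weak} and Observation~\ref{obs} need no table. In all three results the
polynomials are large, and we make no claim of practicality.

\section{Lower bound}

\citet{zhang} prove their lower bound by embedding a bandit problem in an MDP. We follow that
approach with a denser embedding, and we apply the topological argument directly to the output
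probabilities. We use the lemma of \citet{kkm} in the following form. Let $C_1,\dots,C_n$ be
closed subsets of the probability simplex in $\mathbb{R}^n$, and suppose that every point $p$
lies in some $C_i$ with $p_i>0$. Then the sets have a common point.

\begin{theorem}\label{thm:lower}
Let $S\ge3$ and $\eps,\delta\in(0,1)$. Every weakly or strongly $(k,\eps,\delta)$-list
replicable algorithm that halts almost surely satisfies
\[
k\ge(1-\delta)(A-1)(S-2)\bigl(H-\lceil\log_AS\rceil-1\bigr).
\]
\end{theorem}

In particular, the list size in Theorem~\ref{thm:weak} is optimal up to a factor of $1+o(1)$ as
$S\to\infty$, $H/\lceil\log_AS\rceil\to\infty$ and $\delta\to0$.

\begin{proof}
The strong form implies the weak form, so we consider the latter. Reserve two absorbing states,
\emph{win} and \emph{lose}. The only nonzero reward is a reward of one for being in \emph{win}
at level $H$. At each level $h<H$, call $\min\{A^{h-1},S-2\}$ of the other states \emph{nodes},
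with $s^\circ$ as the node of level $1$. Give each node of level $h\ge2$ its own node-action
pair at level $h-1$, which leads to it deterministically. Call the remaining node-action pairs
\emph{arms}, and send all unused states to \emph{lose}. If there are $I$ nodes, then there are
$n=AI-(I-1)$ arms, and $I\ge(S-2)(H-\lceil\log_AS\rceil-1)$. It suffices to show that
$k\ge(1-\delta)n$.

For $p$ in the simplex, let $\mdp_p$ be the MDP in which arm $i$ leads to \emph{win} with
probability $\mu_i(p)=p_i/\max_jp_j$, and to \emph{lose} otherwise. Every policy plays exactly
one arm $i$ and has value $\mu_i(p)$. Every arm is played by some policy, so the optimal value
is one.

Let $q_i(p)$ be the probability that the policy returned on $\mdp_p$ plays arm $i$. The
probability of doing so within $T$ episodes is continuous in $p$, so its supremum $q_i$ is lower
semicontinuous. Since $\sum_iq_i=1$, each $q_i$ is continuous. Define
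\[
g_i(p)=q_i(p)\min\Bigl\{1,\frac{\mu_i(p)}{1-\eps}\Bigr\},\qquad
C_i=\bigl\{p:g_i(p)=\max_jg_j(p)\bigr\}.
\]
If arm $i$ is $\eps$-optimal then $g_i=q_i$, so $\sum_ig_i\ge1-\delta>0$. If $p_i=0$ then
$g_i=0$. The closed sets $C_i$ therefore satisfy the hypothesis of the lemma above, and there is
a point $p$ at which all $g_i(p)$ are equal. They sum to at most one, so on $\mdp_p$ each
$\eps$-optimal arm is returned with probability at most $1/n$. A list of $k$ policies plays at
most $k$ arms, which gives $1-\delta\le k/n$.
\end{proof}

\section{Related work}

Our main idea comes from \citet{eaton}, who make the known set of R-max \citep{brafman}
replicable by drawing its threshold from a window and then argue by induction that two runs
build the same model. They work with a shared seed and do not consider lists. In the same
framework, \citet{karbasi} study the generative model setting, and \citet{hopkins} give much
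better sample complexities in the episodic setting.

The closest work is that of \citet{zhang}, to whom the problem and all earlier bounds in
Table~\ref{tab:results} are due. They discard states using a single random threshold on
reachability, and our sets $K_h^\theta$ follow that construction. They also obtain a list of
size $O(SAH)$ when a generative model is available. What is new here is the canonical model,
obtained by averaging over level-dependent windows, and the short description of exploration
in Algorithm~\ref{alg:cover}.

List replicability was introduced by \citet{dixon} and \citet{chase}, and it was studied for
bandits by \citet{chen}. Our lower bound adapts the topological method of these papers.
Rounding schemes with $N+1$ outcomes in dimension $N$ appear in \citet{hoza} and
\citet{vanderwoude}, and \citet{dixon} apply them to estimation. We include a proof of
Lemma~\ref{lem:round} only to exhibit its online form.

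The remaining tools are standard. Covers built from one policy per state are used in
reward-free exploration \citep{jin}. That a mixture of policies can be replaced by one
stochastic Markov policy goes back to \citet{derman}. Our parent function is the base-$b$
version of the prefix decomposition of \citet{fenwick}. Lemma~\ref{lem:table} is the usual
counting argument for the existence of pseudorandom generators for branching programs.

\section{Conclusion \& future work}

We determined the weak list complexity of episodic tabular RL asymptotically, and the strong
list complexity up to an arbitrarily small power of the horizon. Both results rest on replacing
a random threshold for known states by its average, which gives all runs one model to estimate.
Two questions remain. Can the factor $H^\gamma$ be removed while the number of episodes stays
polynomial, or is the strong form slightly harder than the weak one? And can the table be
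replaced by an explicit construction?

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:sim}}

A subkernel does not increase $\ell_1$ distances. Replacing $F_t$ by $F'_t$ moves the image of a
subprobability vector by at most $\beta$. By induction,
$\|d_v^{F,\pi}-d_v^{F',\pi}\|_1\le(v-1)\beta$. This gives the bounds for $d$, $r$ and $J$. For
the Q-functions, each Bellman backup adds at most $\beta$ times the largest value to the error.
That value is at most $1$ for $Q^{F,v,z}$ and at most $H$ for $Q^F$. For the second part,
backward induction shows that the gap between the optimal value and the value of $\pi$ grows by
at most $g$ per level. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

The first statement follows from $y_i\in(x_i+\alpha,x_i+2\alpha]$ and $\zeta\le\alpha$. For the
second, take two inputs $x,x'$ within $\zeta$ of $f$, and let $e_i=n_i-n'_i$ and
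$D_i=o_i-o'_i$. Since $n_i+o_i\in(x_i/\alpha-1,x_i/\alpha]$, we have
$|e_i+D_i|<1+1/(N+1)$. The left side is a multiple of $1/(N+1)$, so
\begin{equation}\label{eq:one}
|e_i+D_i|\le1.
\end{equation}
Suppose that the outputs differ, and let $i_0$ be the first index with $e_{i_0}\ne0$. We claim
that $0<|D_i|\le(i-1)/(N+1)$ for all $i>i_0$. As $D_{i_0}=0$, \eqref{eq:one} gives
$e_{i_0}=\pm1$, which proves the claim for $i=i_0+1$. Assume the claim for some $i\le N$, and by
symmetry let $D_i>0$. Then \eqref{eq:one} forces $e_i\in\{0,-1\}$. In the first case
$D_{i+1}=D_i$. In the second case $D_{i+1}=D_i-i/(N+1)$, which lies in $(-i/(N+1),0)$. The claim
follows.

Thus $0<|D_{N+1}|<1$, so different outputs have different values of $o_{N+1}$ modulo $1$. This
offset is a multiple of $1/(N+1)$, and hence there are at most $N+1$ outputs. \qed

\subsection{Proof of Observation~\ref{obs}}\label{app:obs}

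Let $N=S^2A(H-1)$, $\alpha=\tau/(12SH)$, $\beta=\alpha/(2(N+1))$ and $\kappa=\tau/(2S)$. Run
Algorithm~\ref{alg:soft}. As soon as $F_h$ is computed, feed its entries to a single instance of
$\Round_{N,\alpha}$, and turn each output $y$ into the entry $(y-3\alpha)_+$ of a matrix
$\widetilde P_h$. Use the cover rule from the proof of Theorem~\ref{thm:weak} with
$\widetilde P$ in place of $F$, and return an optimal policy for $\widetilde P$.

If $F_h$ is $\beta$-close to $\Pb_h$, Lemma~\ref{lem:round} gives
$\Pb_h-3\alpha\le\widetilde P_h\le\Pb_h$ entrywise. Then $\widetilde P_h$ is a subkernel that is
$\tau/(4H)$-close to $\Pb_h$. The rule is therefore $(\beta,\kappa)$-valid by the same
calculation as before. On the event of Lemma~\ref{lem:conv}, the returned policy is
$(H\tau/2)$-optimal in $\Pb$ by Lemma~\ref{lem:sim}, and so it is $\eps$-optimal in $P$ by
Lemma~\ref{lem:canon}. The trace is a function of $\widetilde P$, which takes at most
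$N+1\le S^2AH$ values by Lemma~\ref{lem:round}. \qed

\subsection{Proof of Lemma~\ref{lem:lip}}

Fix $z$, $t$ and $s$, and let $g,g'\in\mathbb{R}^A$ be the unnormalized weights that define
$\pi_t^{F,v,z}(\cdot|s)$ and $\pi_t^{F',v,z}(\cdot|s)$. By Lemma~\ref{lem:sim},
$\|g-g'\|_1\le2AH\beta$. A maximizing action has weight $\alpha$, so $\|g\|_1\ge\alpha$. The two
action distributions are thus within $2\|g-g'\|_1/\|g\|_1\le4AH\beta/\alpha$ in $\ell_1$
distance. At each level, the $\ell_1$ distance between the two occupancy measures grows by at
most this amount when the action is chosen, and by at most $\beta$ in the transition. It is
therefore at most $H(4AH\beta/\alpha+\beta)\le5AH^2\beta/\alpha$. Averaging over $z$ proves the
lemma. \qed

\subsection{Proof of Lemma~\ref{lem:table}}

Let $B=\lceil4AH/\kappa\rceil$, and draw all entries of the table independently and uniformly
from $\{0,1/B,\dots,(B-1)/B\}$. Fix a subkernel $F$, a policy $\sigma\in\Sigma_W$, and $h,z$.
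Write $d_h^{F,\sigma[U]}(z)$ as a sum over trajectories. Each term involves one decision per
level, and different levels use independent entries of $U$. The expectation is therefore
$d_h^{F,\sigma'}(z)$, where $\sigma'_t(a|s)$ is the probability that $\sigma[U]$ plays $a$ in
$s$ at level $t$. We have $|\sigma'_t(a|s)-\sigma_t(a|s)|\le1/B$, so this expectation is within
$AH/B\le\kappa/4$ of $d_h^{F,\sigma}(z)$. By Hoeffding's inequality,
\begin{equation}\label{eq:hoeff}
\frac1L\sum_{i=1}^Ld_h^{F,\sigma[U^i]}(z)\ge d_h^{F,\sigma}(z)-\frac\kappa2
\end{equation}
fails with probability at most $e^{-L\kappa^2/8}$.

Let $\mathcal{N}$ be the set of subkernels whose entries are multiples of $\kappa/(4SH)$. Then
$|\mathcal{N}|\le(1+4SH/\kappa)^{S^2AH}$ and $|\Sigma_W|\le W^{SAH}$. For the stated $L$ with a
large enough constant, a union bound shows that \eqref{eq:hoeff} holds for all
$F\in\mathcal{N}$, $\sigma\in\Sigma_W$, $h$ and $z$, except with probability $2^{-SAH}$. Fix a
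table for which it holds.

Given any kernel $P$, round its entries down to obtain an $F\in\mathcal{N}$ that is
$\kappa/(4H)$-close to $P$. By Lemma~\ref{lem:sim}, replacing $F$ by $P$ changes each side of
\eqref{eq:hoeff} by at most $\kappa/4$. \qed

\end{document}
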